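# MAXIMUM LIKELIHOOD OVER A SOBOLEV BALL CAN BE RATE-SUBOPTIMAL IN VARIATIONAL DISTANCE

Claude

*Autonomous unpublished manuscript*

Let $\hat\theta_n$ be a maximum likelihood estimator over the densities on $[0,1]^d$ whose derivatives of integer order $m>d/2$ have $L_2$-norm at most $L$. Suppose that $d\ge2$, or that $d=1$ and $L>m!\sqrt{2m+1}$. We show that the maximal risk of $\hat\theta_n$ in $L_1$ and in $L_2$ is of exact order $n^{-m/(2m+2d)}$, whereas the minimax rate is $n^{-m/(2m+d)}$. This happens although $\hat\theta_n$ is rate-optimal in Hellinger distance. For $d=1$ and $L\le m!\sqrt{2m+1}$, it is rate-optimal in all three distances. For $d=1$ we also find the Hellinger rate at every density $\theta_0$ that satisfies the constraint strictly. It equals $n^{-m/(2m+1)}$ if and only if $\theta_0^{-1/(2m)}$ is integrable over $\{\theta_0>0\}$.

*Key words and phrases.* Hellinger distance, maximum likelihood, rates of convergence, Sobolev class, variational distance.

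## 1. Introduction.

Rates for nonparametric maximum likelihood estimators are usually proved in Hellinger distance, and then carried over to other distances by an inequality. When densities can be small, the Hellinger rate may be slow, and so is the bound that one gets for the variational distance. We ask whether this is a defect of the argument or of the estimator. For the classical model of smooth densities, it is the estimator.

Let $\mu$ be Lebesgue measure on $[0,1]^d$, let $m>d/2$ be an integer, and let $W$ be the Sobolev space of continuous functions with square integrable derivatives up to order $m$. Put

$$\langle f,g\rangle=\sum_{|\alpha|=m}\int D^\alpha f\,D^\alpha g\,d\mu,\qquad I(f)=\langle f,f\rangle^{1/2},$$

and, for a fixed $L>0$,

$$\Theta=\Big\{\theta\in W:\ \theta\ge0,\ \int\theta\,d\mu=1,\ I(\theta)\le L\Big\}.$$

Let $X_1,\dots,X_n$ be independent with distribution $P_0$ and density $\theta_0\in\Theta$, and let $P_n$ be their empirical distribution. The class $\Theta$ is convex, and compact for the sup-norm. We write $\hat\theta_n$ for any measurable maximizer of $\int\log\theta\,dP_n$ over $\Theta$, and call it the MLE. The Hellinger distance is given by $h^2(\theta,\theta_0)=\frac12\int(\sqrt\theta-\sqrt{\theta_0})^2d\mu$, and $\|\cdot\|_p$ is the norm of $L_p(\mu)$.

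For $d=1$ and $L=1$, this is Example 3.4 of van de Geer (1993). There the rate $n^{-m/(2m+1)}$ is proved for $\theta_0$ bounded away from zero, and Example 4.9 of that paper explains why its method gives only slower rates otherwise. The refinements in van de Geer (1996; 2000, Chapter 7) give the usual rate when $1/\theta_0$ is integrable, and slower upper bounds in general. The finer theory of Nickl (2007) assumes a positive lower bound. Birgé (1986) showed that small densities can slow down the minimax Hellinger rate. Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016) describe their effect on pointwise rates.

Define

$$L_*=\begin{cases}m!\sqrt{2m+1},&d=1,\\ 0,&d\ge2.\end{cases}$$

Our main result, Theorem 4.3, is that for $L>L_*$ and $p=1,2$,

$$\sup_{\theta_0\in\Theta}E\|\hat\theta_n-\theta_0\|_p\asymp n^{-m/(2m+2d)}.$$

The minimax rate is $n^{-m/(2m+d)}$, so the MLE behaves as if the dimension were doubled. Up to logarithms, the slow rate occurs at one fixed density. For $d=1$ the radius $L_*$ is sharp: if $L\le L_*$, the usual rate holds uniformly over $\Theta$. In particular, van de Geer's example needs no positivity assumption at all. This is a consequence of an explicit formula for the Hellinger rate when $d=1$, which is an upper bound at every $\theta_0\in\Theta$ and is exact when $I(\theta_0)<L$.

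Other failures of maximum likelihood are known. The example of Birgé and Massart (1993) needs a class so rough that its entropy integral diverges. See Devroye and Lugosi (2001, Section 6.4) for a further example in density estimation, and Chatterjee (2014) and Aolaritei, Jordan, Pathak and Ulichney (2025) for Gaussian means. In the present case the class is a fixed, convex Donsker class, and its smoothness may be as large as one likes.

The proofs keep track of the Lagrange multiplier of the constraint $I(\theta)\le L$. With $0/0=0$, put

$$g_\theta=\frac{\theta-\theta_0}{\theta+\theta_0},\qquad \Delta(\theta)=\int\frac{(\theta-\theta_0)^2}{\theta+\theta_0}\,d\mu .$$

Then $|g_\theta|\le1$, $\Delta(\theta)\le 2$ and $2h^2(\theta,\theta_0)\le\Delta(\theta)\le4h^2(\theta,\theta_0)$.

LEMMA 1.1. *There is a $\hat\lambda_n\ge0$ such that, for every $v\in W$ satisfying $v\ge-M\hat\theta_n$ for some $M$,*

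$$S_n(v):=\int\frac v{\hat\theta_n}\,dP_n-\int v\,d\mu\ \le\ \hat\lambda_n\Big(\langle\hat\theta_n,v\rangle-L^2\int v\,d\mu\Big).\tag{1.1}$$

*Moreover,*

$$\Delta(\hat\theta_n)+\hat\lambda_nL\,(L-I(\theta_0))\le2\int g_{\hat\theta_n}\,d(P_n-P_0).\tag{1.2}$$

PROOF. The uniform density satisfies the constraint strictly. By the multiplier theorem for convex programs [Luenberger (1969), Section 8.3], there is a $\hat\lambda_n\ge0$, equal to zero if $I(\hat\theta_n)<L$, such that $\hat\theta_n$ maximizes $\int\log\theta\,dP_n-\frac12\hat\lambda_nI^2(\theta)$ over all densities in $W$. Differentiation in the direction $v-\hat\theta_n\int v\,d\mu$ gives (1.1). Taking $v=\theta_0$, we get

$$\hat\lambda_nL(L-I(\theta_0))\le\int\Big(1-\frac{\theta_0}{\hat\theta_n}\Big)dP_n\le2\int g_{\hat\theta_n}\,dP_n .$$

Finally, $2\int g_\theta\,dP_0=-\Delta(\theta)$ for every density $\theta$. □

Without its second term, (1.2) is a version of van de Geer's inequality for convex classes. Our use of local perturbations in (1.1) is suggested by Section 6 of van de Geer (1993). All bounds on $\hat\lambda_n$ below hold on measurable events, for every choice of the multiplier.

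The lemma shows what goes wrong. Where $\theta_0$ is small, the observations are isolated, and a bump at each of them gains much likelihood for little roughness. By (1.1), $\hat\lambda_n$ is then large. But the same multiplier acts on the whole cube, so the MLE oversmooths where $\theta_0$ is large.

Section 2 collects entropy and minimax bounds and identifies the role of $L_*$. Section 3 gives the rate at a given density for $d=1$. Section 4 treats the variational distance. The letters $C$ and $c$ denote positive constants, varying from place to place, that depend only on $m$, $d$ and $L$.

## 2. Entropy bounds and the critical radius.

Write $I_Q$ and $\Delta_Q$ for $I$ and $\Delta$ with the integrals restricted to $Q$. On a cube $Q$ with side $b$, the rescaled Sobolev inequality reads

$$\sup_Q|f|\le C\Big(b^{-d}\int_Q|f|\,d\mu+b^{m-d/2}I_Q(f)\Big).\tag{2.1}$$

For $d=1$, the right-hand side also bounds $\int_Q|f'|\,d\mu$. Since $\|f\|_1+I(f)$ is equivalent to the usual norm of $W$, the class $\Theta$ is bounded in $W$, and uniformly bounded. Hence

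$$\|\theta-\theta_0\|_1\le\|\theta-\theta_0\|_2\le Ch(\theta,\theta_0),\qquad\theta\in\Theta.\tag{2.2}$$

Put $\alpha=d/m<2$. The $\eta$-entropy of $\Theta$ for the sup-norm is at most $C\eta^{-\alpha}$ [Birman and Solomjak (1967)]. We also use the following case of Lemma 3.4.2 of van der Vaart and Wellner (1996). Suppose the functions in $\mathscr G$ are bounded by 1 and have $L_2(P_0)$-norm at most $\delta\le4$. If the $\eta$-entropy with bracketing of $\mathscr G$ in $L_2(P_0)$ is at most $A\eta^{-\alpha}$ for all $\eta>0$, where $A\ge1$, then

$$E\sup_{g\in\mathscr G}\Big|\int g\,d(P_n-P_0)\Big|\le C\big\{(A/n)^{1/2}\delta^{1-\alpha/2}+(A/n)\delta^{-\alpha}\big\}.\tag{2.3}$$

Throughout, let

$$\rho_n=n^{-m/(m+d)},\qquad\text{so that}\qquad(n\rho_n)^{-m/d}=\rho_n .$$

The first lemma is an application of the truncation argument of van de Geer (1996, 2000).

LEMMA 2.1. *For all $\theta_0\in\Theta$ and $0<t\le1$,*

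$$Eh(\hat\theta_n,\theta_0)\le C\big\{n^{-m/(2m+d)}t^{-d/(4m+2d)}+P_0(\theta_0<t)^{1/2}\big\}.$$

*In particular, $Eh(\hat\theta_n,\theta_0)\le C\rho_n^{1/2}$.*

PROOF. Let $\delta_t$ be the first term in braces, and put $\tilde g_\theta=g_\theta\mathbf 1_{\{\theta_0\ge t\}}$. At each point, $g_\theta$ is increasing in $\theta$ with derivative at most $2/\theta_0$. A sup-norm bracket of width $\eta$ for $\theta$ therefore gives a bracket of $L_2(P_0)$-width at most $2\eta/\sqrt t$ for $\tilde g_\theta$. Also $\int g_\theta^2\,dP_0\le\Delta(\theta)$. So (2.3) applies with $A=Ct^{-\alpha/2}=Cn\delta_t^{2+\alpha}$, and for $\delta_t\le\delta\le4$,

$$E\sup_{\Delta(\theta)\le\delta^2}\Big|\int\tilde g_\theta\,d(P_n-P_0)\Big|\le C\delta^2(\delta_t/\delta)^{1+\alpha/2}.$$

Let $R=(P_n+P_0)(\theta_0<t)$ and $\hat\Delta=\Delta(\hat\theta_n)$. By (1.2), either $\hat\Delta\le4R$ or $\hat\Delta\le4\int\tilde g_{\hat\theta_n}d(P_n-P_0)$. Markov's inequality gives, for $k\ge1$,

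$$\operatorname{Prob}\big(2^{k-1}\delta_t<\hat\Delta^{1/2}\le2^k\delta_t,\ \hat\Delta>4R\big)\le C2^{-k(1+\alpha/2)}.$$

Multiplying by $2^k\delta_t$ and summing, we obtain $E\hat\Delta^{1/2}\le2(ER)^{1/2}+C\delta_t$. For the last assertion take $t=\rho_n$, and use $P_0(\theta_0<t)\le t$. □

The next lemma shows that $\Theta$ contains a density vanishing on an open set exactly when $L>L_*$.

LEMMA 2.2. (i) *If $L>L_*$, there is a density $\theta_*\in W$ with $I(\theta_*)<L$ that vanishes on a cube $B$ and is a strictly positive polynomial on a closed cube $U$.*

(ii) *If $d=1$ and $L\le L_*$, then $\mu(\theta\le t)\le Ct^{1/(2m-1)}$ for all $\theta\in\Theta$ and $t>0$. Consequently $\sup_{\theta\in\Theta}\int\theta^{-1/(2m)}d\mu<\infty$.*

PROOF. (i) For $d=1$, let $f$ be the polynomial with $f^{(m)}(x)=m!(2m+1)(1-x)^m$ and $f^{(k)}(0)=0$ for $0\le k<m$. It is positive on $(0,1]$. Also $I(f)=L_*$, and

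$$\int f\,d\mu=\int_0^1f^{(m)}(x)\frac{(1-x)^m}{m!}\,dx=1.$$

Rescale $f$ to a density on $[a,1]$, and extend it by zero. The result lies in $W$ and has $I=L_*(1-a)^{-m-1/2}$, which is less than $L$ for small $a$.

For $d\ge2$, take a smooth $\chi:\mathbf R\to[0,1]$ that is 0 on $(-\infty,-2]$ and 1 on $[-1,\infty)$. For $M\ge1$ put

$$f_M(x)=x_1^{m-1}\chi(M^{-1}\log|x|).$$

All derivatives of order $m$ of $x_1^{m-1}$ vanish. By Leibniz' rule, those of $f_M$ are therefore supported in $\{e^{-2M}\le|x|\le e^{-M}\}$ and bounded by $C/(M|x|)$. Thus $I^2(f_M)\le C/M$, while $\int f_M\,d\mu\to1/m$. Normalize $f_M$, with $M$ large.

(ii) Integrate Taylor's formula at $x$ over $[0,1]$. The remainder contributes

$$\int_x^1\theta^{(m)}(z)\frac{(1-z)^m}{m!}\,dz+(-1)^m\int_0^x\theta^{(m)}(z)\frac{z^m}{m!}\,dz .$$

By the Cauchy–Schwarz inequality, this is at most

$$(L/L_*)\{x^{2m+1}+(1-x)^{2m+1}\}^{1/2}\le1-x(1-x).$$

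As $\int\theta\,d\mu=1$, it follows that $\max_{0\le k<m}|\theta^{(k)}(x)|\ge x(1-x)/e$.

We may assume that $\delta=13t^{1/(2m-1)}<1/2$. On $[\delta,1-\delta]$ the last maximum is at least $\delta/6$. The functions $\theta^{(k)}$, $k<m$, have total variation at most $C$. So $[\delta,1-\delta]$ can be cut into at most $C/\delta$ intervals, on each of which $|\theta^{(k)}|\ge\delta/12$ throughout for some $k<m$.

If $k=0$, the interval misses $\{\theta\le t\}$. If $k\ge1$, we use the sublevel set inequality: on an interval where $|f^{(k)}|\ge a$, the set $\{|f|\le t\}$ has measure at most $C_k(t/a)^{1/k}$ [see Carbery, Christ and Wright (1999)]. Such an interval thus contributes at most $C(t/\delta)^{1/(m-1)}\le C\delta^2$. Altogether, $\mu(\theta\le t)\le C\delta$. The last assertion follows because $1/(2m-1)>1/(2m)$. □

The exponents in the following minimax bounds are classical [Bretagnolle and Huber (1979), Birgé (1986)]. We verify that they apply to $\Theta$.

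LEMMA 2.3. *For every $L>0$, the minimax risk over $\Theta$ for the losses $\|\cdot\|_1$ and $\|\cdot\|_2$ is of order $n^{-m/(2m+d)}$. For $L>L_*$, the minimax risk for the loss $h$ is of order $\rho_n^{1/2}$.*

PROOF. For the first upper bound we use a device of Yang and Barron (1999). Replace each observation, independently with probability $1/2$, by a uniform random point. The new sample has density $(1+\theta_0)/2\in\Theta$. Let $\tilde\theta_n$ be its MLE. By (2.2) and Lemma 2.1 with $t=1/2$,

$$E\|(2\tilde\theta_n-1)-\theta_0\|_2\le Cn^{-m/(2m+d)}.\tag{2.4}$$

Averaging over the randomization preserves this bound. The upper bound for $h$ is in Lemma 2.1.

For the lower bounds, take either $f=1$ and $t=1$, or $f=(1-\rho_n)\theta_*+\rho_n$ and $t=\rho_n$. In both cases $f=t$ on a fixed cube. Put $b=(t/n)^{1/(2m+d)}$, so that $b^m\le t$. Place in that cube $N\asymp b^{-d}$ disjoint cubes $x_k+(0,b)^d$. Let $\psi\ne0$ be smooth, supported in $(0,1)^d$, with integral zero. For a small constant $\gamma>0$, the functions

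$$f+\gamma b^m\sum_{k=1}^N\sigma_k\psi\big((\cdot-x_k)/b\big),\qquad\sigma\in\{-1,1\}^N,$$

belong to $\Theta$. If two of them differ in $l$ signs, their $L_1$-distance is of order $\gamma lb^{m+d}$, and their squared Hellinger distance is of order $\gamma^2l/n$.

For small $\gamma$, Assouad's lemma [Tsybakov (2009), Theorem 2.12] shows that any estimator of $\sigma$ makes at least $cN$ errors in expectation, for some $\sigma$. It then makes at least $cN/2$ errors with probability at least $c/2$. Projecting a density estimator on the family gives the lower bounds $cb^m$ for $\|\cdot\|_1$ and $cb^m/\sqrt t$ for $h$. The two choices of $f$ give the two assertions. □

## 3. The rate at a given density.

In this section $d=1$. Define $r_n=r_n(\theta_0)$ as the solution of

$$r=\int_{\theta_0>0}\min\Big\{\theta_0,\ \frac1{n(r\theta_0)^{1/(2m)}}\Big\}\,d\mu .\tag{3.1}$$

The right-hand side is positive, bounded, continuous and nonincreasing in $r>0$, so there is exactly one solution. We shall show that $r_n$ bounds the squared Hellinger risk, and that it is the exact order when $I(\theta_0)<L$.

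Write $r=r_n$ and $b(t)=(rt)^{1/(2m)}$, and define $\varepsilon$ by $n\varepsilon b(\varepsilon)=1$. One may think of $b(t)$ as the bandwidth of the MLE where $\theta_0=t$. Below the level $\varepsilon$, a window of this width holds less than one observation on average. Define the measure

$$\nu(A)=\int_A\min\{n\theta_0,\,1/b(\theta_0)\}\,d\mu .$$

The minimum is the first entry where $\theta_0\le\varepsilon$ and the second elsewhere. It never exceeds $n\varepsilon=1/b(\varepsilon)$, and $\nu[0,1]=nr$. So $r\le\varepsilon$, which is equivalent to $r\le\rho_n$. Since $\theta_0\le C$, we also have $\mu(\theta_0\ge1/2)\ge c$, and (3.1) yields

$$cn^{-2m/(2m+1)}\le r\le\min\{\varepsilon,\rho_n\}.\tag{3.2}$$

Call an interval *low* if $\theta_0\le2\varepsilon$ on it. Call it *flat at level* $t$ if $t\ge\varepsilon$ and $t\le\theta_0\le4t$ on it. The next lemma is what allows an arbitrary zero set.

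LEMMA 3.1. *For every $\theta_0\in\Theta$, the unit interval can be cut into at most $Cnr$ intervals, each of which is low or flat.*

PROOF. Consider the levels $2^j\varepsilon$, $j\ge0$. Starting from 0, make the next cut at the first point where $\theta_0$ equals a level different from its value at the previous cut. By uniform continuity this gives finitely many intervals, and each is low or flat. Apart from the first and the last, each is a *passage*: for some level $t$, the values of $\theta_0$ at its ends are $t$ and $2t$. Let $N(t)$ be the number of passages with these end values.

Divide these passages, from left to right, into groups of $m$, discarding the remainder. Let $Q$ be the smallest interval containing one group, and put

$$T=\max_Q\theta_0\ge2t,\qquad w=\mu\{x\in Q:\theta_0(x)>\kappa\varepsilon\},$$

where $\kappa\in(0,1]$ will depend only on $m$. We claim that

$$T\le Cw^{m-1/2}I_Q(\theta_0).\tag{3.3}$$

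Suppose first that $\mu(Q)\le2w$. The function $\theta_0-3t/2$ has $m$ distinct zeros in $Q$, so each of its derivatives of order less than $m$ vanishes somewhere in $Q$. Hence $T/4\le T-3t/2\le\mu(Q)^{m-1/2}I_Q(\theta_0)$, which gives (3.3).

Suppose next that $\mu(Q)>2w$. Choose an interval $Q'\subset Q$ of length $2w$ on which $T$ is attained. On $Q'$, $\theta_0$ differs from a polynomial of degree less than $m$ by at most $D=(2w)^{m-1/2}I_Q(\theta_0)$. This polynomial is bounded in absolute value by $\kappa\varepsilon+D$ on at least half of $Q'$. By Remez' inequality, it is bounded by $C_m(\kappa\varepsilon+D)$ on all of $Q'$. With $\kappa=1/C_m$, we get $T\le\varepsilon+(C_m+1)D$. Since $\varepsilon\le T/2$, (3.3) follows again.

Now let $\omega(Q)=\nu(Q)+nrI_Q^2(\theta_0)$. This is a measure without atoms, of total mass at most $(1+L^2)nr$. We have $\nu(Q)\ge\kappa w/b(T)$. By (3.3),

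$$\omega(Q)^{2m}\ge\nu(Q)^{2m-1}\,nrI_Q^2(\theta_0)\ge\frac{c\,nrT^2}{b(T)^{2m-1}}=c\,nTb(T)\ge\frac{ct}\varepsilon .$$

The intervals $Q$ of different groups do not overlap, so

$$N(t)\le m+Cnr(\varepsilon/t)^{1/(2m)}.$$

Sum over the levels $t\le\max\theta_0$. By (3.2) their number is at most $C\log(n+1)\le Cnr$, and the lemma follows. □

We shall twice use the inequality

$$\int_Q|\theta-\theta_0|\,d\mu\le\Delta_Q(\theta)+\{2P_0(Q)\Delta_Q(\theta)\}^{1/2}.\tag{3.4}$$

It holds because, by the Cauchy–Schwarz inequality, its left-hand side $y$ satisfies $y^2\le\Delta_Q(\theta)(2P_0(Q)+y)$.

THEOREM 3.2. *Let $d=1$. For every $\theta_0\in\Theta$ and every $n$, there is a random variable $\Xi_n$ with $E\Xi_n\le Cr_n$ such that*

$$h^2(\hat\theta_n,\theta_0)+\hat\lambda_n(L-I(\theta_0))\le\Xi_n .$$

*In particular, $Eh^2(\hat\theta_n,\theta_0)\le Cr_n(\theta_0)$.*

PROOF. Take the partition of Lemma 3.1. Let $R$ be the $(P_n+P_0)$-mass of the low intervals. Where $\theta_0\le2\varepsilon$, the integrand in (3.1) is at least $\theta_0/4$, so $ER\le8r$.

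Cut each remaining interval, flat at level $t$, into as few cells of length at most $b(t)$ as possible. On such an interval $d\nu/d\mu\ge1/(2b(t))$, so the total number of cells is at most $Cnr$. For a cell $Q$ at level $t$, put

$$p_Q=t\mu(Q),\qquad K_Q=\sup_x|(P_n-P_0)(Q\cap[0,x])|,$$

$$\sigma_Q^2=\Delta_Q(\hat\theta_n)+rI_Q^2(\hat\theta_n)+rI_Q^2(\theta_0),\qquad s=\sigma_Q/\sqrt{p_Q}.$$

Write $u=\hat\theta_n-\theta_0$ and $g=g_{\hat\theta_n}$. We show that

$$\Big|\int_Qg\,d(P_n-P_0)\Big|\le CsK_Q+\tfrac14\sigma_Q^2 .\tag{3.5}$$

If $s>6$, the left-hand side is at most $K_Q+2P_0(Q)\le K_Q+8p_Q$, and (3.5) holds.

Let $s\le6$. Since $\mu(Q)^{2m}\le rt$, we have $\mu(Q)^{m-1/2}I_Q(f)\le2ts$ for both $f=u$ and $f=\theta_0$. By (3.4), $\int_Q|u|\,d\mu\le9sp_Q$. So (2.1) and the remark following it give

$$\sup_Q|u|+\int_Q|u'|\,d\mu\le Cts,\qquad\int_Q|\theta_0'|\,d\mu\le Ct .$$

As $g'=2(\theta_0u'-u\theta_0')/(\hat\theta_n+\theta_0)^2$, it follows that $\sup_Q|g|+\int_Q|g'|\,d\mu\le Cs$. Integration by parts now gives (3.5).

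Put $Y^2=\sum_QK_Q^2/p_Q$ and $\sigma^2=\sum_Q\sigma_Q^2\le\Delta(\hat\theta_n)+2L^2r$. From (1.2), (3.5) and the Cauchy–Schwarz inequality,

$$\Delta(\hat\theta_n)+\hat\lambda_nL(L-I(\theta_0))\le2R+C\sigma Y+\tfrac12\sigma^2\le2R+CY^2+\tfrac34\sigma^2 .$$

We may therefore take $\Xi_n=C(R+Y^2+r)$. Symmetrization and Doob's inequality, applied to the random signs in the order of the observations, give $EK_Q^2\le CP_0(Q)/n\le Cp_Q/n$. There are at most $Cnr$ cells, so $EY^2\le Cr$. □

THEOREM 3.3. *Let $d=1$, and let $\theta_0\in\Theta$ be fixed, with $I(\theta_0)<L$. Then*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \operatorname{Prob}\big(h^2(\hat\theta_n,\theta_0)\le\delta r_n(\theta_0)\big)=0 .$$

PROOF. We first find many small intervals that contain an excess of observations. Then we show that the MLE cannot stay close to $\theta_0$ on them.

STEP 1. Take the partition of Lemma 3.1, and assign the level $t=\varepsilon$ to the low intervals. Fix a small $\beta\le1/18$. Divide each interval of level $t$, from the left, into cells $Q$ of length $\beta b(t)$. Keep the cells for which the concentric interval $Q^*$ of three times the length lies in the same interval of the partition.

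In each interval, the discarded part has length at most $3\beta b(t)$, and so has $\nu$-measure at most $3\beta$. By Lemma 3.1, we can choose $\beta$, depending only on $m$ and $L$, so that the remaining cells have $\nu$-measure at least $nr/2$. Keeping every third cell, we may assume that the $Q^*$ do not overlap and that

$$\sum_Q\nu(Q)\ge nr/6,\qquad\nu(Q)\le\beta .\tag{3.6}$$

The maximal length of the $Q^*$ tends to zero by (3.2).

Let $\varphi:\mathbf R\to[0,1]$ be smooth, equal to 1 on $[0,1]$, and supported in $(-1,2)$. For a cell $Q$ with left endpoint $x_Q$ and level $t$, write $b=b(t)$ and put

$$a=\Big(\frac t{nb}\Big)^{1/2},\qquad v_Q(x)=a\,\varphi\Big(\frac{x-x_Q}{\beta b}\Big).$$

Since $ntb\ge1$, we have

$$a\le t,\qquad ab\ge1/n,\qquad nra^2b^{1-2m}=1.\tag{3.7}$$

Let $\eta=\beta/800$. Call $Q$ *crowded* if

$$G_Q:=\sum_{i=1}^n\frac{v_Q(X_i)}{\theta_0(X_i)+\eta a}\ \ge\ n\int v_Q\,d\mu+\eta .$$

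STEP 2. We show that, for large $n$, each $Q$ is crowded with probability at least $c\nu(Q)$.

In a low interval, $a=\varepsilon$ and $n\int v_Q\,d\mu\le3\beta\le1/6$. One observation in $Q$ makes $G_Q\ge1/3$. This has probability at least $1-e^{-\nu(Q)}\ge\nu(Q)/2$.

In a flat interval,

$$n\int v_Q\,d\mu-EG_Q=n\int\frac{\eta a\,v_Q}{\theta_0+\eta a}\,d\mu\le3\beta\eta\le\eta .$$

The terms of $G_Q$ lie in $[0,1]$, and the sum of their second moments lies in $[\beta/25,3\beta]$. For large $n$ each term vanishes with probability at least $1/2$. Hence $Z=G_Q-EG_Q$ has variance $\tau^2\in[\beta/50,1]$, and $EZ^4\le3\tau^4+\tau^2\le4\tau^2$. Hölder's inequality gives $EZ_+=\frac12E|Z|\ge\tau^2/4$. The Cauchy–Schwarz inequality then gives $\operatorname{Prob}(Z\ge\tau^2/8)\ge\tau^2/64$. Since $\tau^2/8\ge2\eta$, the cell is crowded with probability at least $\beta/3200\ge c\nu(Q)$.

For $Q\ne Q'$, the $i$th terms of $G_Q$ and $G_{Q'}$ are nonnegative and have product zero. They therefore form a negatively associated pair, and so do their sums over independent observations [Joag-Dev and Proschan (1983)]. The variance of the number of crowded cells is thus at most its mean. By (3.6) and Chebyshev's inequality, there are at least $cnr$ crowded cells with probability tending to one.

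STEP 3. Put

$$O_Q^2=\min_{y\in\mathbf R}\int_{Q^*}(\theta_0^{(m)}-y)^2\,d\mu .$$

Approximating $\theta_0^{(m)}$ in $L_2$ by a continuous function, we see that $\sum_QO_Q^2\to0$.

Fix $K>0$ and $0<\delta<1$. Suppose that there are at least $cnr$ crowded cells, that $\hat\lambda_n\le Kr$, and that $h^2(\hat\theta_n,\theta_0)\le\delta r$. Write $u=\hat\theta_n-\theta_0$. By Markov's inequality, applied to the crowded cells, one of them satisfies

$$n\Delta_{Q^*}(\hat\theta_n)\le C\delta,\qquad nrI_{Q^*}^2(u)\le C,\qquad nrO_Q^2\le o(1),$$

where the $o(1)$ is nonrandom. By (3.4) and (3.7),

$$\int_{Q^*}|u|\,d\mu\le C\delta^{1/2}ab,\qquad b^{m-1/2}I_{Q^*}(u)\le Ca .$$

Apply (2.1) on the subintervals of $Q^*$ of length $\delta^{1/4}\mu(Q^*)$. This gives

$$\sup_{Q^*}|u|\le C\delta^{1/8}a .$$

For small $\delta$, therefore, $\hat\theta_n\le\theta_0+\eta a$ on $Q^*$. As $Q$ is crowded, $nS_n(v_Q)\ge\eta$.

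On the other hand, $v_Q^{(m)}$ has integral zero, and $I^2(v_Q)\le C/(nr)$ by (3.7). Hence

$$nr|\langle\theta_0,v_Q\rangle|\le nrO_QI(v_Q)=o(1).$$

Integration by parts and (3.7) give

$$nr|\langle u,v_Q\rangle|\le nr\sup_{Q^*}|u|\int|v_Q^{(2m)}|\,d\mu\le C\delta^{1/8}.$$

Since $v_Q\ge0$, (1.1) now yields $\eta\le K(C\delta^{1/8}+o(1))$. This is false if $\delta$ is small in terms of $K$ and $n$ is large.

For such $\delta$, Step 2 and Theorem 3.2 show that the upper limit in the theorem is at most $C/\{K(L-I(\theta_0))\}$. Let $K\to\infty$. □

COROLLARY 3.4. *Let $d=1$.*

(i) *If $I(\theta_0)<L$, then $h(\hat\theta_n,\theta_0)=\mathscr O_{\rm Prob}(n^{-m/(2m+1)})$ if and only if*

$$\int_{\theta_0>0}\theta_0^{-1/(2m)}\,d\mu<\infty .$$

(ii) *If $L\le L_*$, then $\sup_{\theta_0\in\Theta}Eh^2(\hat\theta_n,\theta_0)\le Cn^{-2m/(2m+1)}$.*

PROOF. Equation (3.1) can be written as

$$nr^{1+1/(2m)}=\int_{\theta_0>0}\min\big\{nr^{1/(2m)}\theta_0,\ \theta_0^{-1/(2m)}\big\}\,d\mu .$$

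By (3.2), $nr^{1/(2m)}\to\infty$. So the right-hand side is bounded by the integral in (i) and converges to it. Now use Theorems 3.2 and 3.3 for (i), and Theorem 3.2 and Lemma 2.2(ii) for (ii). □

EXAMPLE 3.5. Since $L_*\ge\sqrt3$, part (ii) applies to the class with $L=1$ of van de Geer (1993, Examples 3.4 and 4.9). For every $m$, the rate obtained there for positive densities holds uniformly over the whole class.

EXAMPLE 3.6. Let $I(\theta_0)<L$, and suppose that $\theta_0(x)\asymp|x-x_0|^k$ on $[0,1]$. Evaluating (3.1), we find that $h^2(\hat\theta_n,\theta_0)$ has in probability the exact order

$$r_n\asymp\begin{cases}n^{-2m/(2m+1)},&k<2m,\\ (n^{-1}\log n)^{2m/(2m+1)},&k=2m,\\ n^{-2m(k+1)/(2(m+1)k+1)},&k>2m.\end{cases}$$

If instead $\theta_0(x)\asymp e^{-1/x}$, then $r_n\asymp\varepsilon/\log^2(1/\varepsilon)$, and so

$$r_n\asymp n^{-m/(m+1)}(\log n)^{-(2m+1)/(m+1)} .$$

Thus one zero of infinite order can be, up to a logarithm, as bad as the worst case.

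## 4. The variational distance.

We return to general $d$. The first lemma shows that a region of small positive density makes the multiplier large.

LEMMA 4.1. *Let $\theta_0\in\Theta$, $\varepsilon>0$ and $b=(n\varepsilon)^{-1/d}$. Suppose that $\varepsilon\le\theta_0\le2\varepsilon$ on $N$ cubes of a grid with mesh $b$, and that their total volume $V=Nb^d$ satisfies $\varepsilon V\ge\rho_n$. Then, with probability at least $1-C\{\rho_n/(\varepsilon V)\}^{1/2}$,*

$$\hat\lambda_n\ge cV^{1/2}(n\varepsilon)^{-m/d}.$$

PROOF. Each cube has $P_0$-mass at least $1/n$, so it contains an observation with probability at least $1-1/e$. These events are negatively correlated. Hence at least $N/2$ cubes are occupied, except with probability $C/N\le C\rho_n/(\varepsilon V)$. By Lemma 2.1, $h^2(\hat\theta_n,\theta_0)\le\varepsilon V$, except with probability $C\{\rho_n/(\varepsilon V)\}^{1/2}$. We work outside these two exceptional events.

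Since $\hat\theta_n\le2\theta_0+2(\hat\theta_n^{1/2}-\theta_0^{1/2})^2$, the integral of $\hat\theta_n$ over the cubes is at most $8\varepsilon V$. Also $\varepsilon\ge\rho_n$, so $b^m\le\rho_n\le\varepsilon V$. Averaging (2.1) over the cubes gives

$$\frac1N\sum_Q\sup_Q\hat\theta_n\le C(\varepsilon+Lb^mV^{-1/2})\le C\varepsilon .$$

Thus, for a constant $C_1$, at least $N/4$ cubes are occupied and satisfy $\sup_Q\hat\theta_n\le C_1\varepsilon$. Restrict to the largest of the $2^d$ parity classes of these cubes, and pick one observation in each. We obtain a set $J$ of between $N/2^{d+2}$ and $N$ indices such that the $X_i$, $i\in J$, are at least $b$ apart in the maximum norm, and $\hat\theta_n(X_i)\le C_1\varepsilon$.

Let $\varphi:\mathbf R^d\to[0,1]$ be smooth and supported in $(-1,1)^d$, with $\varphi(0)=1$. Fix $\kappa\le1/2$ with $(2\kappa)^d\le1/(2C_1)$, and put

$$v(x)=\sum_{i\in J}\varphi\Big(\frac{x-X_i}{\kappa b}\Big).$$

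The terms have disjoint supports. Therefore

$$S_n(v)\ge|J|\Big(\frac1{nC_1\varepsilon}-(2\kappa b)^d\Big)\ge cV,\qquad I(v)\le CV^{1/2}b^{-m}.$$

Since $v\ge0$, (1.1) gives $S_n(v)\le\hat\lambda_nLI(v)$, and the lemma follows. □

Next we show that a large multiplier removes fine oscillations where the density is not small. Let $L>L_*$, fix $\theta_*$, $B$ and $U=x_0+[0,\ell]^d$ as in Lemma 2.2(i), and put $c_*=\min_U\theta_*$. Take a smooth $\psi\ne0$ supported in $(0,1/2)^d$. Let $\Phi$ be the $\mathbf Z^d$-periodic extension of $\psi(x)-\psi(x-e_1/2)$, where $e_1$ is the first unit vector. Define

$$w_j(x)=\kappa_0\,2^{-jm}\,\Phi\big(2^j(x-x_0)/\ell\big)\mathbf 1_U(x),\qquad j\ge1 .$$

These functions are smooth, are supported in the interior of $U$, and have integral zero. The number $I(w_j)$ does not depend on $j$, and we choose $\kappa_0$ to make it 1. All frequencies of $\Phi$ have odd first coordinate, so $\langle w_j,w_k\rangle=0$ for $j\ne k$. Integration by parts gives, for $f\in W$,

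$$\|w_j\|_\infty\le C2^{-jm},\qquad|\langle f,w_j\rangle|\le C2^{jm}\|f\|_1,\qquad|\langle\theta_*,w_j\rangle|\le C2^{-jm}.\tag{4.1}$$

LEMMA 4.2. *Let $L>L_*$. Suppose that $\theta_0\in\Theta$, that $\theta_0\ge c_*/2$ on $U$, and that $\langle\theta_0,w_j\rangle>0$. There is a random variable $Z\ge0$ with $EZ\le Cn^{-1/2}$ such that*

$$\|\hat\theta_n-\theta_0\|_1\ge c\,2^{-jm}\langle\theta_0,w_j\rangle-Z$$

*whenever $\hat\lambda_n\ge2^{-2jm}$ and $\|\hat\theta_n-\theta_0\|_\infty\le c_*/4$.*

PROOF. Write $s=2^{-jm}$ and $u=\hat\theta_n-\theta_0$, and put

$$Z=\frac1s\Big|\int_U\frac{w_j}{\theta_0}\,dP_n\Big|+\sup_{\theta\in\Theta}\Big|\int|\theta-\theta_0|\,d(P_n-P_0)\Big|.$$

The first term is the absolute value of an average of bounded centred variables. The second is covered by (2.3), after division by a constant. So $EZ\le Cn^{-1/2}$.

Under the stated conditions $\hat\theta_n\ge c_*/4$ on $U$, so we may take $v=-w_j$ in (1.1). This gives

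$$\hat\lambda_n\langle\hat\theta_n,w_j\rangle\le\int_U\frac{w_j}{\hat\theta_n}\,dP_n=\int_U\frac{w_j}{\theta_0}\,dP_n-\int_U\frac{w_ju}{\hat\theta_n\theta_0}\,dP_n\le Cs(\|u\|_1+Z).$$

If $\langle\hat\theta_n,w_j\rangle\ge\frac12\langle\theta_0,w_j\rangle$, the lemma follows from this and $\hat\lambda_n\ge s^2$. Otherwise $|\langle u,w_j\rangle|>\frac12\langle\theta_0,w_j\rangle$, and it follows from (4.1). □

The last condition in Lemma 4.2 holds with probability tending to one, uniformly in $\theta_0$. Indeed, $\Theta$ is compact for the sup-norm and $h$ is a continuous metric on it. The two metrics are therefore uniformly equivalent on $\Theta$, and Lemma 2.1 applies.

THEOREM 4.3. *Let $m>d/2$, and let $D(\theta,\theta_0)$ be any of $h(\theta,\theta_0)$, $\|\theta-\theta_0\|_1$ and $\|\theta-\theta_0\|_2$. For every choice of the MLE,*

$$\sup_{\theta_0\in\Theta}ED(\hat\theta_n,\theta_0)\asymp\begin{cases}n^{-m/(2m+2d)},&L>L_*,\\ n^{-m/(2m+1)},&d=1,\ 0<L\le L_*.\end{cases}$$

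*Thus the MLE attains the minimax rate in Hellinger distance for every $L>0$. It attains the minimax rate in $L_1$, or in $L_2$, if and only if $d=1$ and $L\le m!\sqrt{2m+1}$.*

PROOF. The upper bounds follow from (2.2), Lemma 2.1 and Corollary 3.4(ii). The lower bound for $L\le L_*$ follows from (2.2) and Lemma 2.3. That lemma also gives the minimax rates needed for the last two assertions. It remains to prove the lower bound for $\|\cdot\|_1$ when $L>L_*$.

Let $\varepsilon=K\rho_n$, with $K$ a large constant, and $\gamma=L-I(\theta_*)$. Consider

$$\theta_0=(1-\varepsilon)\theta_*+\varepsilon+\gamma w_j .$$

For large $n$ and $j$, this belongs to $\Theta$, equals $\varepsilon$ on $B$, and is at least $c_*/2$ on $U$. Moreover, $\langle\theta_0,w_j\rangle\ge\gamma/2$ by (4.1).

For large $n$, Lemma 4.1 applies with $V\ge\mu(B)/2$. We can therefore fix $K$ and a constant $c_1>0$, not depending on $j$, such that $\hat\lambda_n\ge c_1\rho_n$ with probability at least $3/4$. Let $j$ be the smallest integer with $2^{-2jm}\le c_1\rho_n$. Since $n^{-1/2}=o(\rho_n^{1/2})$, Lemma 4.2 shows that

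$$\operatorname{Prob}\big(\|\hat\theta_n-\theta_0\|_1\ge c\rho_n^{1/2}\big)\ge1/2$$

for all large $n$. □

The density in this proof depends on $n$. At the price of a logarithm, it can be held fixed.

THEOREM 4.4. *Let $m>d/2$ and $L>L_*$. There is a $\theta_0\in\Theta$ with $I(\theta_0)<L$ such that*

$$\operatorname{Prob}\Big(\|\hat\theta_n-\theta_0\|_1\ge n^{-m/(2m+2d)}(\log n)^{-2-2m/d}\Big)\to1 .$$

PROOF. Choose a box whose closure lies in the interior of $B$, and let $z$ be the left endpoint of its first side. Let $q$ be a smooth density, supported in $B$, that is a positive multiple of $\exp\{-1/(x_1-z)\}$ on this box. Put

$$\theta_0=(1-\gamma)\theta_*+\gamma q+\gamma\sum_{j\ge1}j^{-1}w_j .$$

The series converges in $W$. For a small fixed $\gamma>0$, $\theta_0$ is a density with $I(\theta_0)<L$ and $\theta_0\ge c_*/2$ on $U$. By (4.1), $\langle\theta_0,w_j\rangle\ge\gamma/(2j)$ for large $j$.

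Let $\varepsilon=\rho_n(\log n)^3$. The part of the box where $\varepsilon\le\theta_0\le2\varepsilon$ is a slab of thickness of order $(\log n)^{-2}$. This is much larger than $(n\varepsilon)^{-1/d}$, so Lemma 4.1 applies with $V\ge c(\log n)^{-2}$. With probability tending to one,

$$\hat\lambda_n\ge c\rho_n(\log n)^{-1-3m/d}.$$

Let $j\asymp\log n$ be the smallest integer for which $2^{-2jm}$ is at most this bound. By Lemma 4.2, with probability tending to one,

$$\|\hat\theta_n-\theta_0\|_1\ge c\rho_n^{1/2}(\log n)^{-\frac32(1+m/d)}-Z,$$

where $Z=\mathscr O_{\rm Prob}(n^{-1/2})$. This proves the theorem. □

EXAMPLE 4.5. Take $m=d=1$, so that the constraint is $\int(\theta')^2d\mu\le L^2$. The maximal $L_1$-risk of the MLE is of order $n^{-1/3}$ if $L^2\le3$, and of order $n^{-1/4}$ if $L^2>3$. In the second case, (2.4) shows that the rate $n^{-1/3}$ is recovered by replacing a random half of the sample with uniform noise, computing the same MLE, and correcting for the noise afterwards.
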